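\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newcommand{\lam}{\lambda}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\bee}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Card}{Card}

\title[Eigenvectors under random perturbation: a short proof]{Eigenvectors of a diagonal matrix under random perturbation: a short proof}
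\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let a real diagonal matrix be perturbed by a small Hermitian random matrix with independent centered entries, and suppose that the diagonal and the variances have limiting profiles. Benaych-Georges, Enriquez and Micha\"il expanded to second order the spectral measure of the perturbed matrix over a vector of the canonical basis. We give a short, self-contained proof of their theorem, from an exact Taylor formula and an elementary Hilbert--Schmidt inequality. It requires four moments instead of six, and test functions with bounded second and third derivatives instead of compactly supported $\cC^7$ functions.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the way the eigenvectors of a large diagonal matrix spread over the canonical basis when a weak noise is added. Let $D_n=\diag(\lam_1,\dots,\lam_n)$ be real and deterministic. Let $X_n=n^{-1/2}[x_{jk}]_{1\le j,k\le n}$ be Hermitian, with independent centered entries on and above the diagonal, whose variances may differ. For $\eps>0$, put
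\[ D_n^\eps:=D_n+\eps X_n. \]
Given an orthonormal eigenbasis $(\bu_j^\eps)$ of $D_n^\eps$, with eigenvalues $(\lam_j^\eps)$, the spectral measure over the $i$-th canonical vector $\bee_i$ is
\[ \mu_{n,\bee_i}^\eps:=\sum_{j=1}^n|\lan\bu_j^\eps,\bee_i\ran|^2\,\delta_{\lam_j^\eps},
\qquad\text{so that}\qquad
\int\vfi\,\ud\mu_{n,\bee_i}^\eps=\lan\bee_i,\vfi(D_n^\eps)\bee_i\ran. \]

The main theorem of Benaych-Georges, Enriquez and Micha\"il \cite[Theorem 1]{BEM} is an expansion of this integral to order $\eps^2$. Their proof expands the resolvent to third order, bounds the remainder by counting the contributing terms in a sum of products of six entries, and reaches $\cC^7$ functions through the Helffer--Sj\"ostrand formula. We know of no other proof in the literature.

The proof given here uses none of these three steps. Let $a$ be the $i$-th diagonal entry of $D_n^\eps$, and let $\bv$ be the $i$-th column of $X_n$ with its diagonal entry set to zero, so that $(D_n^\eps-a)\bee_i=\eps\bv$. If we write Taylor's formula as $\vfi(t)=\vfi(a)+\vfi'(a)(t-a)+(t-a)^2g_a(t)$, then
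\begin{equation}\label{key}
\int\vfi\,\ud\mu_{n,\bee_i}^\eps=\vfi(a)+\eps^2\,\lan\bv,g_a(D_n^\eps)\bv\ran .
\end{equation}
This identity is exact and already displays the factor $\eps^2$, so the quadratic form is only needed to leading order. We may therefore replace $D_n^\eps$ by $D_n$ in it, and what remains is a sum of independent variables. This gives Theorem~\ref{th1}, which contains \cite[Theorem 1]{BEM} and needs only four moments and three derivatives. The sixth moment, whose optimality is suggested in \cite[Remark 2]{BEM}, is thus unnecessary.

The ingredients are classical. For $\vfi(t)=(z-t)^{-1}$, formula \eqref{key} is the resolvent identity applied once on each side. The integral form of $g_a$ is used in \cite[Proposition 1]{BEM}, for the different purpose of rewriting the limit. The replacement of $D_n^\eps$ by $D_n$ rests on the finite-dimensional case of an inequality of Kittaneh \cite{K}, whose short proof we include. Our contribution is the observation that these facts suffice.

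Several other works treat neighbouring questions. The eigenvalues of the same model are studied in \cite{BEM0}, and the stability of eigenspaces in \cite{AB}. Fluctuations of the entries of functions of Wigner matrices are obtained in \cite{PRS,ORS}. When the perturbation is a Wigner matrix with moments of all orders, local laws and dynamical methods describe the eigenvectors on much finer scales than ours: see Benigni \cite{B}, Noiry \cite{N}, and Cipolloni, Erd\H{o}s and Henheik \cite{CEH}. None of these results is used below.

Section~\ref{s:main} states Theorem~\ref{th1}, and Section~\ref{s:vec} states a consequence for local averages of the overlaps $|\lan\bu_j^\eps,\bee_i\ran|^2$. The proofs occupy Sections~\ref{s:pf1} and~\ref{s:pf2}. The Appendix, on which nothing else depends, improves the error term $\eps\sqrt n$ to $\eps$.

\medskip
\noindent{\bf Notations.} The scalar product is linear in its second argument, and $|\cdot|$ is the Euclidean norm. For a matrix $M$, we have $\|M\|_\op\le\|M\|_\HS:=(\Tr M^*M)^{1/2}$. For $h:\R\to\C$, we denote by $\Lip(h)$ the Lipschitz constant and set $\|h\|_\BL:=\|h\|_\infty+\Lip(h)$. We write $U=O_{L^2}(u)$ if $(\E|U|^2)^{1/2}\le Cu$, and $u_n\ll v_n$ if $u_n/v_n\to0$. Constants depend only on $m_4$ and $\|\sigma\|_\infty$, introduced below. An index $\lfloor ny\rfloor$ is read as $1$ when $y<1/n$.

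\section{Main result}\label{s:main}

The $\lam_j$, the $x_{jk}$ and $\eps$ may all depend on $n$. We work under the hypotheses of \cite{BEM}, with the sixth moment lowered to the fourth.
\begin{enumerate}
\item[(a)] The variables $(x_{jk})_{j\le k}$ are independent and centered, and $m_4:=\sup_{n,j,k}\E|x_{jk}|^4$ is finite. We set $\sigma_n^2(j,k):=\E|x_{jk}|^2$.
\item[(b)] For some bounded real functions $f$ on $[0,1]$ and $\sigma$ on $[0,1]^2$,
\[ \eta_n:=\sup_{x\in[0,1]}|\lam_{\lfloor nx\rfloor}-f(x)|+\sup_{x,y\in[0,1]}|\sigma_n^2(\lfloor nx\rfloor,\lfloor ny\rfloor)-\sigma^2(x,y)|\underset{n\to\infty}{\longrightarrow}0 . \]
\item[(c)] The image under $f$ of Lebesgue measure on $[0,1]$ has a density $\rho$.
\item[(d)] For some symmetric measurable function $\tau$ on $\R^2$, we have $\sigma^2(x,y)=\tau(f(x),f(y))$ whenever $x\ne y$.
\end{enumerate}
The second-order term is the functional of \cite{BEM},
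\[ \Xi_s(\vfi):=\int_\R\tau(s,t)\rho(t)\,\frac{\vfi(t)-\vfi(s)-(t-s)\vfi'(s)}{(t-s)^2}\,\ud t, \]
and the error is measured by
\[ \delta_n:=\eta_n+\frac1{\sqrt n}+\eps\sqrt n . \]

\begin{Th}\label{th1}
Assume {\rm(a)--(d)}. Let $\vfi:\R\to\C$ be a $\cC^3$ function such that $N(\vfi):=\|\vfi''\|_\infty+\|\vfi'''\|_\infty$ is finite. Then, for all $\eps>0$ and $x\in[0,1]$, with $i=\lfloor nx\rfloor$,
\[ \int_\R\vfi\,\ud\mu_{n,\bee_i}^\eps=\vfi\Big(\lam_i+\frac{\eps}{\sqrt n}x_{ii}\Big)+\eps^2\,\Xi_{f(x)}(\vfi)+\eps^2\,O_{L^2}\big(N(\vfi)\,\delta_n\big). \]
\end{Th}

\begin{rmk}[The original statement]
In \cite[Theorem 1]{BEM}, one has $\eps\ll n^{-1/2}$, the function $\vfi$ is $\cC^7$ with compact support, and $\|\vfi^{(7)}\|_\infty$ stands in place of $N(\vfi)$. If the support lies in an interval of length $\ell$, then $\|\vfi^{(k)}\|_\infty\le\ell\|\vfi^{(k+1)}\|_\infty$ for $k\le 6$. Hence
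\[ N(\vfi)\le(\ell^4+\ell^5)\,\|\vfi^{(7)}\|_\infty, \]
and that statement follows.

The constant in \cite{BEM} also depends on the support, through the cutoff in the Helffer--Sj\"ostrand formula, and this cannot be avoided. Indeed, take $\vfi(t)=t^2\chi(t/R)$, with $\chi$ a smooth cutoff equal to $1$ near $0$, and let $R\to\infty$ with $n$ fixed. Then $\|\vfi^{(7)}\|_\infty\to0$, while the remainder tends almost surely to $\eps^2\big(n^{-1}\sum_{j\ne i}|x_{ji}|^2-\int\tau(f(x),t)\rho(t)\ud t\big)$, which is not zero in general.
\end{rmk}

\begin{rmk}[Dependent entries]
The proof of Theorem~\ref{th1} uses independence only among the entries of the $i$-th column. The other entries intervene only through $\E\|X_n\|_\HS^2\le Cn$.
\end{rmk}

\section{Consequence for the eigenvectors}\label{s:vec}

The same estimates show that overlaps, averaged over a small spectral window, decay like the inverse square of the spectral distance.

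\begin{Th}\label{th2}
Assume {\rm(a)--(d)}. Let $x,x_0\in[0,1]$ satisfy $f(x)\ne f(x_0)$. Suppose that $\rho$ and $\tau(f(x_0),\cdot)$ are continuous at $f(x)$ and that $\rho(f(x))>0$. Let $\alpha_n>0$ tend to zero with $\alpha_n^2\gg\delta_n$, and set $J_n:=\{j:|\lam_j^\eps-f(x)|<\alpha_n\}$. Then, in probability,
\[ \frac{n\eps^{-2}}{\Card J_n}\sum_{j\in J_n}|\lan\bu_j^\eps,\bee_{\lfloor nx_0\rfloor}\ran|^2\longrightarrow\frac{\tau(f(x_0),f(x))}{(f(x)-f(x_0))^2}. \]
\end{Th}

\begin{rmk}
This limit is that of \cite[Theorem 2]{BEM}, where the window must satisfy $\alpha_n^8\gg\delta_n$. Our conditions on $f$, $\rho$ and $\tau$ are not listed in that statement. They are implicit in its proof, which replaces averages over the window by values at its center and divides by the density.
\end{rmk}

\section{Proof of Theorem \ref{th1}}\label{s:pf1}

Write $D$, $X$, $H$ for $D_n$, $X_n$, $D_n^\eps$, and set
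\[ s:=f(x),\qquad a:=\lam_i+\frac{\eps}{\sqrt n}x_{ii},\qquad \bv=(v_j)_{1\le j\le n}:=\frac1{\sqrt n}\sum_{j\ne i}x_{ji}\,\bee_j . \]
Then $a$ and $\bv$ are independent, and
\begin{equation}\label{col}
(H-a)\bee_i=\eps\bv,\qquad \lan\bee_i,\bv\ran=0 .
\end{equation}
We first estimate the spectral measure of $H$ over $\bv$, and then return to $\bee_i$ by \eqref{col}.

\subsection{The spectral measure over $\bv$}

\begin{lem}[see \cite{K}]\label{lem}
If $A,B$ are Hermitian $n\times n$ matrices and $h:\R\to\C$ is Lipschitz, then $\|h(A)-h(B)\|_\HS\le\Lip(h)\,\|A-B\|_\HS$.
\end{lem}

\begin{proof}
If $Ap=\alpha p$ and $Bq=\beta q$, then
\[ \lan p,(h(A)-h(B))q\ran=(h(\alpha)-h(\beta))\lan p,q\ran,\qquad \lan p,(A-B)q\ran=(\alpha-\beta)\lan p,q\ran . \]
Sum the squared moduli over $p$ and $q$ in orthonormal eigenbases of $A$ and $B$.
\end{proof}

\begin{propo}\label{prop}
For every deterministic bounded Lipschitz function $h:\R\to\C$,
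\[ \lan\bv,h(H)\bv\ran=\int_\R\tau(s,t)\rho(t)h(t)\,\ud t+O_{L^2}\big(\|h\|_\BL\,\delta_n\big). \]
\end{propo}

\begin{proof}
We may assume that $\|h\|_\BL=1$. By (a), we have $\E|\bv|^2\le C$ and $\E\|X\|_\HS^2\le Cn$. Moreover, adding the variances of independent terms gives
\begin{equation}\label{lln}
\sum_{j}b_j\big(|v_j|^2-\E|v_j|^2\big)=O_{L^2}(n^{-1/2})\qquad\text{for all deterministic $b_j$ with $|b_j|\le1$.}
\end{equation}

We first replace $H$ by $D$. The matrix $M:=h(H)-h(D)$ satisfies $\|M\|_\op\le2$, so
\begin{equation}\label{crude}
|\lan\bv,M\bv\ran|\le\|M\|_\op\,|\bv|^2\le\|M\|_\HS\,\E|\bv|^2+2\,\big||\bv|^2-\E|\bv|^2\big| .
\end{equation}
Since $\|M\|_\HS\le\eps\|X\|_\HS$ by Lemma~\ref{lem}, this is $O_{L^2}(\eps\sqrt n+n^{-1/2})$ by \eqref{lln}.

Next, as $D$ is diagonal, \eqref{lln} gives
\[ \lan\bv,h(D)\bv\ran=\sum_{j}h(\lam_j)|v_j|^2=\frac1n\sum_{j\ne i}\sigma_n^2(i,j)h(\lam_j)+O_{L^2}(n^{-1/2}). \]
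The last sum is a Riemann sum. By (b), for $1\le j<n$ and $y\in[\frac jn,\frac{j+1}n)$, the number $\sigma_n^2(i,j)h(\lam_j)$ is within $C\eta_n$ of $\sigma^2(x,y)h(f(y))$. The indices $j=i$ and $j=n$ and the interval $[0,\frac1n)$ contribute $O(1/n)$. Therefore
\begin{equation}\label{riem}
\frac1n\sum_{j\ne i}\sigma_n^2(i,j)h(\lam_j)=\int_0^1\sigma^2(x,y)h(f(y))\,\ud y+O\Big(\eta_n+\frac1n\Big),
\end{equation}
and the integral equals $\int\tau(s,t)\rho(t)h(t)\,\ud t$ by (c) and (d).
\end{proof}

\subsection{From $\bv$ to $\bee_i$}

For $b,t\in\R$, Taylor's formula reads
\[ \vfi(t)=\vfi(b)+\vfi'(b)(t-b)+(t-b)^2g_b(t),\qquad g_b(t):=\int_0^1(1-u)\,\vfi''\big((1-u)b+ut\big)\,\ud u . \]
From these two expressions,
\[ \Xi_s(\vfi)=\int_\R\tau(s,t)\rho(t)g_s(t)\,\ud t,\qquad \|g_s\|_\BL\le N(\vfi),\qquad \|g_a-g_s\|_\infty\le N(\vfi)\,|a-s| . \]
Taking $b=a$ and applying the formula to $H$, we get
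\[ \vfi(H)=\vfi(a)+\vfi'(a)(H-a)+(H-a)\,g_a(H)\,(H-a). \]
By \eqref{col}, the $(i,i)$ entry of this identity is \eqref{key}, that is,
\[ \int\vfi\,\ud\mu_{n,\bee_i}^\eps=\vfi(a)+\eps^2\lan\bv,g_s(H)\bv\ran+\eps^2\lan\bv,(g_a-g_s)(H)\bv\ran . \]
By Proposition~\ref{prop}, the first quadratic form equals $\Xi_s(\vfi)+O_{L^2}(N(\vfi)\delta_n)$. The second has modulus at most $N(\vfi)\,|a-s|\,|\bv|^2$. Here $a-s=O_{L^2}(\eta_n+\eps/\sqrt n)$ by (a) and (b), and $|\bv|^2=O_{L^2}(1)$ by \eqref{lln}. These two factors are independent, so the second form is $O_{L^2}\big(N(\vfi)(\eta_n+\eps/\sqrt n)\big)$. This proves Theorem~\ref{th1}. \qed

\section{Proof of Theorem \ref{th2}}\label{s:pf2}

We keep the notation of Section~\ref{s:pf1}, now with $i=\lfloor nx_0\rfloor$ and $s=f(x_0)$, and we put $t_0:=f(x)$. By \eqref{col},
\[ (\lam_j^\eps-a)^2\,|\lan\bu_j^\eps,\bee_i\ran|^2=\eps^2\,|\lan\bu_j^\eps,\bv\ran|^2 . \]
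In probability, $a\to s$, so that $(\lam_j^\eps-a)^2\to(t_0-s)^2\neq0$ uniformly over $j\in J_n$. It is therefore enough to show that, in probability,
\begin{equation}\label{two}
\frac1{2\alpha_n}\sum_{j\in J_n}|\lan\bu_j^\eps,\bv\ran|^2\longrightarrow\tau(s,t_0)\rho(t_0),\qquad \frac{\Card J_n}{2n\alpha_n}\longrightarrow\rho(t_0).
\end{equation}

As in \cite{BEM}, we bound the indicator of the window on both sides, but piecewise linear functions are now enough. Let $\omega_n:=\sqrt{\delta_n}\ll\alpha_n$, and let
\[ h^-(t):=\min\Big\{1,\frac{(\alpha_n-|t-t_0|)_+}{\omega_n}\Big\},\qquad h^+(t):=\min\Big\{1,\frac{(\alpha_n+\omega_n-|t-t_0|)_+}{\omega_n}\Big\}. \]
Then $h^-\le\mathbf 1_{(t_0-\alpha_n,t_0+\alpha_n)}\le h^+$. For large $n$ we also have $\int h^\pm=2\alpha_n\pm\omega_n$ and $\|h^\pm\|_\BL\,\delta_n\le\delta_n+\omega_n\ll\alpha_n$. By Proposition~\ref{prop} and the continuity assumptions, both $(2\alpha_n)^{-1}\lan\bv,h^\pm(H)\bv\ran$ tend in probability to $\tau(s,t_0)\rho(t_0)$. This gives the first limit in \eqref{two}.

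For the second, Lemma~\ref{lem} and the inequality $|\Tr M|\le\sqrt n\,\|M\|_\HS$ give
\[ \frac1n\Tr h^\pm(H)=\frac1n\sum_{j=1}^n h^\pm(\lam_j)+O_{L^2}\big(\|h^\pm\|_\BL\,\eps\big)=\int_\R h^\pm\rho+O_{L^2}\Big(\|h^\pm\|_\BL\Big(\eps+\eta_n+\frac1n\Big)\Big), \]
where the Riemann sum is treated as in \eqref{riem}. The error is again $o(\alpha_n)$ in $L^2$, and we conclude in the same way. \qed

\section{Appendix}

The factor $\sqrt n$ in $\delta_n$ comes from \eqref{crude}, which ignores that most of $X$ is independent of $\bv$. It can be removed by the standard device of deleting a row and a column and estimating a quadratic form in independent variables (see for instance \cite{BS}).

\begin{propo}
Under their respective hypotheses, Proposition~\ref{prop} and Theorems~\ref{th1} and~\ref{th2} remain true with $\delta_n$ replaced by $\eta_n+n^{-1/2}+\eps$.
\end{propo}

\begin{proof}
All the other error terms in Sections~\ref{s:pf1} and~\ref{s:pf2} already obey the smaller bound. So it suffices to prove that $\lan\bv,(h(H)-h(D))\bv\ran=O_{L^2}(\eps+n^{-1/2})$ when $\|h\|_\BL=1$.

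Let $X'$ be $X$ with its $i$-th row and column set to zero, and let $H':=D+\eps X'$. Since $\E\|X-X'\|_\HS^2\le C$, Lemma~\ref{lem} and \eqref{crude}, applied to $h(H)-h(H')$, give
\[ \lan\bv,(h(H)-h(H'))\bv\ran=O_{L^2}(\eps+n^{-1/2}). \]
The remaining matrix $K:=h(H')-h(D)$ is independent of $\bv$, and $\E\|K\|_\HS^2\le C\eps^2n$ by Lemma~\ref{lem}. Split $\lan\bv,K\bv\ran=\sum_{j,k}K_{jk}\overline{v_j}v_k$ into the ranges $j=k$, $j<k$ and $j>k$. By the Cauchy--Schwarz inequality,
\[ \E\Big|\sum_jK_{jj}|v_j|^2\Big|^2\le\E\|K\|_\HS^2\;\sum_j\E|v_j|^4\le C\eps^2 . \]
The $v_j$ are independent and centered, so the products $(\overline{v_j}v_k)_{j<k}$ are orthogonal in $L^2$, with second moments at most $C/n^2$. Conditioning on $K$, we get
\[ \E\Big|\sum_{j<k}K_{jk}\overline{v_j}v_k\Big|^2\le\frac{C}{n^2}\,\E\|K\|_\HS^2\le \frac{C\eps^2}{n}, \]
and likewise for $j>k$. Hence $\lan\bv,K\bv\ran=O_{L^2}(\eps)$.
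\end{proof}

In particular, under (a)--(d), the remainder in Theorem~\ref{th1} is $o(\eps^2)$ in $L^2$ for every sequence $\eps_n\to0$, and not only for $\eps_n\ll n^{-1/2}$.

\end{document}
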